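\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\dyad}[2]{|#1\rangle\langle#2|}
\newcommand{\dya}[1]{\dyad{#1}{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\DC}{\mathcal D}
\newcommand{\EC}{\mathcal E}
\newcommand{\FC}{\mathcal F}
\newcommand{\NC}{\mathcal N}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Exceeding the reverse coherent information under strong damping and
partial dephasing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entanglement can be shared across a noisy channel with the help of classical
messages from the receiver, and the standard rate for this task is the reverse
coherent information. For a qubit channel with damping probability $g$ and
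fixed dephasing probability $0<p<1/2$, Siddhu, Abdelhadi, Jochym-O'Connor and
Smolin found that a dual-rail protocol exceeds this rate by an unbounded factor
as $g\to1$. Their derivation reduces to diagonal inputs, computes a spectrum,
and expands it in two small parameters after locating the best input
numerically. We give a short proof without these steps. One application of data
processing bounds the reverse coherent information at all inputs at once. The
resulting upper and lower bounds are explicit, and their ratio tends to one as
$g\to1$. They confirm the reported power law, correct its constant in the
protocol's favour, and give an explicit sufficient condition for the advantage.
\end{abstract}

\section{Introduction}

Shared entanglement lets two distant parties transmit quantum information, and
a basic question is how quickly a noisy channel $\NC$ can supply it. When the
receiver, Bob, may send free classical messages to the sender, Alice, the best
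rate is the backward capacity $\EC_\leftarrow(\NC)$. Its standard lower bound
is the reverse coherent information $I_r(\NC)$~\cite{DW05,GPLS09}. Since $I_r$
is a maximum over input states, showing that a protocol exceeds it takes two
things: the yield of the protocol, and an upper bound valid for every input.

Siddhu, Abdelhadi, Jochym-O'Connor and Smolin~\cite{SAJS24} studied this
question for the qubit channel $\FC$ that damps with probability $g$ and
dephases with probability $p$. Write $\eta=1-g$ and $q=4p(1-p)$, and let $h$ be
the binary entropy. Their main result is that backward communication achieves
the yield
\begin{equation}
  Y=\frac{\eta}{2}\bigl(1-h(q/2)\bigr),
  \label{eq:Y}
\end{equation}
and that for fixed $0<p<1/2$ the ratio $Y/I_r(\FC)$ grows like
$\eta^{-q/(1-q)}$ as $g\to1$.

The yield is the easy half. It comes from the dual-rail code, which turns
damping into erasure~\cite{CY95,DGJZ10}. Mele, Salek, Giovannetti and
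Lami~\cite[Theorem~3]{MSGL24} had obtained the same two-way rate for the
bosonic loss-dephasing channel, as the case of one photon in two modes.
Abdelhadi et al.~\cite{AJSS24} later used the erasure picture to exceed $I_r$
for pure damping, evaluating $I_r$ numerically. More recently, Pirandola gave a
series for $I_r$ under pure damping~\cite{Pir26a}, and upper bounds on the
two-way capacity of $\FC$ which he compared with $Y$~\cite{Pir26b}.

The work lies in the other half, the estimate of $I_r(\FC)$ for $0<p<1/2$. The
only derivation we know is the one in~\cite{SAJS24}. It carries out the
maximization approximately, and one of its steps is a numerical observation.

In this work we avoid the maximization. We compare an arbitrary input with one
fixed diagonal operator. Data processing then gives an upper bound that is
affine in the excited-state population and independent of the coherence, so
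only two numbers need to be bounded. This device is known. It underlies the
stopping rule for quantum Blahut--Arimoto algorithms~\cite{RISB21}, and Barber
and Pirandola use it for the reverse coherent information of thermal-loss
channels~\cite[App.~A]{BP26}. Our contribution is an explicit comparison
operator for $\FC$, together with an estimate of the two numbers that needs no
eigenvalues (Lemma~\ref{lm:bound}). Theorem~\ref{th:main} then gives the main
result of~\cite{SAJS24} for every $0<p<1/2$, with the exact asymptotic
constant.

\section{Preliminaries}

\subsection{Channels and entropic quantities}

An isometry $V$ from an input space to an output and an environment defines a
channel $\NC$ and a complement $\NC^c$. They are obtained from $V\rho V^\dagger$
by tracing out the environment and the output, respectively. We take $\log$ in
base two and put $S(\rho)=-\Tr\rho\log\rho$. The reverse coherent information
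is
\[
  I_r(\NC)=\max_\rho I_r(\NC,\rho),\qquad
  I_r(\NC,\rho)=S(\rho)-S\bigl(\NC^c(\rho)\bigr),
\]
and does not depend on the choice of $V$. The capacity $\EC_\leftarrow(\NC)$ is
the supremum of the rates, in Bell pairs per channel use, achievable with
vanishing error using local operations and classical messages from Bob to
Alice. We write $A\sim B$ when $A/B\to1$.

\subsection{Standard tools}

\emph{Data processing}~\cite{Lin75}. The relative entropy
$D(\rho\|\sigma)=-S(\rho)-\Tr\rho\log\sigma$ does not increase when a channel
is applied to both arguments. Let $\sigma$ and $\tau=\NC^c(\sigma)$ be positive
definite. Written out, $D(\NC^c(\rho)\|\tau)\le D(\rho\|\sigma)$ says that
every state $\rho$ satisfies
\begin{equation}
  I_r(\NC,\rho)\le\Tr\bigl[\NC^c(\rho)\log\tau\bigr]-\Tr[\rho\log\sigma].
  \label{eq:dp}
\end{equation}
Rescaling $\sigma$ does not change the right side, so $\sigma$ need not be
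normalized. Equality holds when $\rho$ is proportional to $\sigma$.

\emph{Monotonicity of the logarithm}~\cite[Ch.~V]{Bha97}. If $0<A\le B$ as
operators, then $\log A\le\log B$.

\emph{Jensen's inequality.} For $A>0$ and a unit vector $\ket v$, one has
$\bra v f(A)\ket v\le f(\bra vA\ket v)$ if the scalar function $f$ is concave,
and the reverse if it is convex.

\emph{Hashing}~\cite{BDSW96}. From many copies of a mixture of two Bell states
with weights $r$ and $1-r$, one-way communication distills Bell pairs at any
rate below $1-h(r)$. The mixture is symmetric in the two parties, so the
messages may go from Bob to Alice.

\section{The Damping-Dephasing Channel}

Let $0\le g\le1$ and $0\le p\le1/2$. The channel $\FC$ is amplitude damping
with probability $g$ followed by the dephasing
$\DC_p(\rho)=(1-p)\rho+pZ\rho Z$. Put
\[
  a=(1-q)\eta,\qquad b=q\eta,\qquad\text{so that}\qquad a+b+g=1 .
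\]
Since $\sqrt a=(1-2p)\sqrt{1-g}$, the channel acts as
\begin{equation}
  \FC(\dya0)=\dya0,\quad
  \FC(\dya1)=g\dya0+\eta\dya1,\quad
  \FC(\dyad01)=\sqrt a\,\dyad01 .
  \label{eq:F}
\end{equation}
It is generated by the following isometry, whose second factor is a
three-level environment:
\[
  V\ket0=\ket0\ket0,\qquad
  V\ket1=\ket1\ket w+\sqrt g\,\ket0\ket2,\qquad
  \ket w=\sqrt a\,\ket0+\sqrt b\,\ket1 .
\]
Note that $\langle w|w\rangle=\eta$. For a state $\rho$ with $\rho_{11}=x$ and
$\rho_{01}=z$,
\begin{equation}
  \FC^c(\rho)=(1-x)\dya0+x\bigl(\dya w+g\dya2\bigr)
  +\sqrt g\,\bigl(z\dyad02+\bar z\dyad20\bigr).
  \label{eq:Fc}
\end{equation}

\section{Backward Only Distillation over the Damping-Dephasing Channel}

\subsection{Bounds on the reverse coherent information}

\begin{lemma}\label{lm:bound}
Let $0<p<1/2$ and $0<g<1$. Put $\epsilon=(b^{b}g^{g})^{1/a}$ and
$c=(1+\sqrt{2\eta})^{1/(1-q)}$. Then
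\[
  \frac{\log(1+a\epsilon)}{1+\epsilon}\le I_r(\FC)\le\log(1+ca\epsilon).
\]
\end{lemma}

\begin{proof}
For $s>0$ we use~\eqref{eq:dp} with the positive definite operators
\[
  \sigma=\begin{pmatrix}1&0\\0&s\end{pmatrix},\qquad
  \tau=\FC^c(\sigma)=
  \begin{pmatrix}1+as&\sqrt{ab}\,s&0\\ \sqrt{ab}\,s&bs&0\\0&0&gs\end{pmatrix}.
\]
The number $\epsilon$ is defined so that
\begin{equation}
  b\log(bs)+g\log(gs)-\log s=a\log(\epsilon/s).
  \label{eq:eps}
\end{equation}

\emph{Lower bound.} Take $s=\epsilon$ and $\rho=\sigma/(1+s)$, so
that~\eqref{eq:dp} is an equality. Jensen's inequality for $t\log t$, followed
by~\eqref{eq:eps}, gives
\begin{align*}
  (1+\epsilon)\,I_r(\FC,\rho)
  &=\Tr[\tau\log\tau]-s\log s\\
  &\ge\sum_i\tau_{ii}\log\tau_{ii}-s\log s
  =(1+a\epsilon)\log(1+a\epsilon)\ge\log(1+a\epsilon).
\end{align*}

\emph{Upper bound.} Take $s=c\epsilon$ and any state $\rho$. Since $\log\tau$
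is block diagonal, the terms of~\eqref{eq:Fc} containing $z$ drop out
of~\eqref{eq:dp}. This leaves $I_r(\FC,\rho)\le(1-x)T_0+xT_1$, where
\[
  T_0=\bra0\log\tau\ket0,\qquad
  T_1=\bra w\log\tau\ket w+g\log(gs)-\log s .
\]
It suffices to show that both numbers are at most $\log(1+as)$. For $T_0$ this
is Jensen's inequality.

For $T_1$ we compare $\tau$ with its diagonal. From $a,b\le\eta$ we get
$a\epsilon\le\eta^{1+b/a}=\eta^{1/(1-q)}$, and hence
\begin{equation}
  as=ca\epsilon\le(2\eta)^{1/(1-q)}\le2\eta\qquad\text{if }\eta\le1/2 .
  \label{eq:small}
\end{equation}
Thus $\tau_{01}^2/(\tau_{00}\tau_{11})=as/(1+as)\le2\eta$, which also holds
trivially if $\eta>1/2$. It follows that
\[
  \tau\le(1+\sqrt{2\eta})\diag(1+as,\;bs,\;gs),
\]
because the difference has positive diagonal and its $2\times2$ block has
determinant $2\eta\,\tau_{00}\tau_{11}-\tau_{01}^2\ge0$. Take logarithms and
evaluate on $\ket w$. Using $\eta\log(1+\sqrt{2\eta})=a\log c$
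and~\eqref{eq:eps}, we obtain
\[
  T_1\le a\log c+a\log(1+as)+a\log(\epsilon/s)=a\log(1+as)\le\log(1+as).
  \qedhere
\]
\end{proof}

\subsection{The dual-rail protocol}

The protocol is that of~\cite{SAJS24}. We compute its yield in the erasure
picture of~\cite[Sec.~2.1]{AJSS24}; see also~\cite{MSGL24}.

\begin{lemma}\label{lm:yield}
For $0\le p\le1/2$ and $0\le g\le1$, we have $\EC_\leftarrow(\FC)\ge Y$.
\end{lemma}

\begin{proof}
Regard the span of $\ket{01}$ and $\ket{10}$ as a qubit. By~\eqref{eq:F},
$\FC\otimes\FC$ multiplies its populations by $\eta$, sends the remaining
weight to $\ket{00}$, and multiplies its coherence by $a=\eta(1-q)$. So for an
operator $M$ on this qubit,
\[
  (\FC\otimes\FC)(M)=\eta\,\DC_{q/2}(M)+g\Tr(M)\dya{00}.
\]
Alice sends halves of Bell pairs in this encoding. Bob measures
$\{\dya{00},\,\mathbb I-\dya{00}\}$ on each and tells her to discard those
found in $\ket{00}$. Each pair survives independently with probability $\eta$,
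as a mixture of two Bell states with weights $q/2$ and $1-q/2$. By the law of
large numbers, hashing from Bob to Alice yields $\eta(1-h(q/2))$ Bell pairs per
two channel uses.
\end{proof}

\subsection{Comparison of the two rates}

\begin{theorem}\label{th:main}
Fix $0<p<1/2$. Then $\EC_\leftarrow(\FC)\ge Y>I_r(\FC)$ for every $g<1$
satisfying
\begin{equation}
  (2\eta)^{q/(1-q)}\le\frac{\ln2}{4}\bigl(1-h(q/2)\bigr),
  \label{eq:thr}
\end{equation}
and so for all $g<1$ close enough to one. Moreover, with
$K=e^{-1/(1-q)}\log e$, as $g\to1$,
\begin{align}
  I_r(\FC)&\sim K\,\eta(1-q)(q\eta)^{q/(1-q)},\label{eq:asy}\\
  \frac{Y}{I_r(\FC)}&\sim
  \frac{1-h(q/2)}{2K(1-q)\,q^{q/(1-q)}}\;\eta^{-q/(1-q)}\longrightarrow\infty .
  \label{eq:ratio}
\end{align}
\end{theorem}

\begin{proof}
Lemma~\ref{lm:yield} gives $\EC_\leftarrow(\FC)\ge Y$. Since $0<q<1$, the right
side of~\eqref{eq:thr} lies in $(0,1)$. So~\eqref{eq:thr} holds for all small
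$\eta$, and it forces $\eta<1/2$. Lemma~\ref{lm:bound}, \eqref{eq:small}
and~\eqref{eq:thr} then give
\[
  I_r(\FC)<\frac{ca\epsilon}{\ln2}
  \le\frac{2\eta\,(2\eta)^{q/(1-q)}}{\ln2}\le Y .
\]
Next, $\epsilon=(q\eta)^{q/(1-q)}\,(g^{g/\eta})^{1/(1-q)}$. As $g\to1$ we have
$g^{g/\eta}\to1/e$, $\epsilon\to0$ and $c\to1$. Both bounds in
Lemma~\ref{lm:bound} are therefore asymptotic to $a\epsilon\log e$, which
proves~\eqref{eq:asy}. Dividing~\eqref{eq:Y} by~\eqref{eq:asy}
gives~\eqref{eq:ratio}.
\end{proof}

The endpoints $p=1/2$ and $g=1$ must be excluded from the strict inequality,
because there $Y=0=I_r(\FC,\dya0)\le I_r(\FC)$.

\section{Evaluation of the Proof}

The estimate of $I_r(\FC)$ in~\cite{SAJS24} takes five steps:
\begin{enumerate}
\item a reduction to diagonal inputs, by a symmetry of the isometry and
concavity of the conditional entropy;
\item a computation of the eigenvalues of the environment's state;
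\item a numerical observation that the best input has a small excited
population when $g$ is near one;
\item an expansion of the entropies in that population and then in $\eta$, with
the remainders dropped;
\item a maximization of the truncated expression.
\end{enumerate}
To complete that route one would also have to prove step~3 and control the
remainders uniformly. Lemma~\ref{lm:bound} replaces all five steps and has no
remainders to control. Data processing takes the place of concavity of the
conditional entropy, to which it is equivalent, and monotonicity of the
logarithm takes the place of the spectral computation. Both arguments use
hashing in the same way.

The formulas printed in~\cite{SAJS24} are~\eqref{eq:asy} and~\eqref{eq:ratio}
with $1$ in place of $K$. Their exponent is right, but their constant needs two
corrections. Step~4 drops a term $g\ln g\sim-\eta$, which is of the same order
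as terms that are kept; this accounts for $e^{-1/(1-q)}$. The factor $\log e$
converts nats to bits. Since $K<(\log e)/e<0.54$, the asymptotic advantage of
the protocol is larger than reported. For example, at $q=1/2$ and $g=0.98$,
Lemma~\ref{lm:bound} gives
\[
  1.98\times10^{-5}<I_r(\FC)<2.87\times10^{-5}.
\]
The earlier estimate at this point is $10^{-4}$, and $Y\approx1.89\times10^{-3}$.

\section{Discussion}

The reason for the advantage can be read from~\eqref{eq:eps}. For fixed
$0<p<1/2$, the dephasing term $b\log(bs)$ pushes the useful excited population
of a single input down to order $\eta^{q/(1-q)}$, and $I_r(\FC)$ is of order
$\eta$ times this population. The dual-rail code keeps the population at $1/2$,
so its yield stays linear in $\eta$.

Condition~\eqref{eq:thr} is only sufficient. The plots in~\cite{SAJS24} indicate
that the advantage begins at considerably weaker damping. We have not tried to
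prove that numerical finding, nor the separate numerical finding there that the
forward coherent information of $\FC$ is non-additive.

\end{document}
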